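# How Many Reflections Does Training Need? Exact Thresholds for Least-Squares State-Tracking with Householder Products

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaProduct is a linear RNN whose state-transition matrices are products of $n_h$ Householder transformations. In a head of any dimension $d>n$, using $n$ reflections per token is enough to represent every group of $n\times n$ orthogonal matrices. We ask how many reflections are needed for training. We study one head with pure reflections and no additive input, fitted by least squares to an orthonormal embedding of the group state. Tokens are i.i.d. and sequence lengths are geometric.

For $d>n\ge2$ we obtain two exact thresholds. The population loss is free of spurious valleys on all tasks if and only if $n_h\ge n$. It is free of spurious local minima on all tasks if and only if $n_h\ge\max(2n-1,\,d-1)$. Widening a head therefore creates traps. On a modular counter with $n_h$ fixed, gradient flow from random keys converges to a model that ignores its input, with probability tending to one as $d\to\infty$. We then give a regularizer under which $2n+2$ reflections suffice for every $d>n$: perturbed gradient descent learns every such task to any accuracy with polynomially many examples and steps.

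## 1 Introduction

Linear RNNs with non-diagonal state-transition matrices can track the state of a non-solvable group. Siems et al. [1] introduced DeltaProduct, which applies $n_h$ Householder transformations per token. Each transition differs from the identity by a matrix of rank at most $n_h$, so the model is efficient when $n_h$ is far below the head dimension $d$.

The theory of such models describes which solutions exist [1–4]. Experiments show that existence does not settle what is learned. In [1], ten DeltaNet layers fail on $S_5$ although four can represent a solution. The single-layer experiments use twelve heads for reliability, and in the inspected $S_4$ model only one head finds the rotations that solve the task. Similar gaps appear in [5, 6]. To choose $n_h$, we need to know what it does to the optimization problem.

We answer this question for a single head of pure reflections, trained by least squares on i.i.d. tokens with geometric sequence lengths. Below, $n\ge 2$ is the dimension of the target representation and $d>n$.

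- **Exact thresholds (Theorem 1).** In the worst case over tasks, spurious valleys disappear at $n_h=n$, which is also the expressivity threshold. Spurious local minima disappear only at $n_h=\max(2n-1,d-1)$. They are therefore present on some tasks throughout the low-rank regime.
- **Failure from random initialization (Theorem 2).** For any fixed $n_h\ge2$, a sufficiently wide head trained by gradient flow fails with high probability to learn a counter that two reflections represent exactly.
- **Learning in the low-rank regime (Theorem 3).** With a small regularizer, $n_h\ge2n+2$ gives polynomial-time learning from final labels alone. The number of reflections no longer depends on $d$.

## 2 Background

**Reflection heads.** For a unit key $k\in\mathbb R^d$, let $R(k)=I-2kk^\top$. We consider a DeltaProduct head with step sizes $\beta=2$, zero values and no gate:
$$
H_t=A_{x_t}H_{t-1},\qquad A_x=R(k_{x,n_h})\cdots R(k_{x,1}),\qquad H_0=H\in\mathbb R^{d\times n}.
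$$
The trainable parameters $\theta$ are the keys and the initial state $H$. The successful head inspected in [1] has $\beta\approx2$, and Howe [6] finds that removing the additive input improves length extrapolation on group tasks.

**Tasks.** A *task of dimension $n$* consists of a finite alphabet, token probabilities $p_x\ge p_{\min}>0$, and matrices $G_x\in\mathrm O(n)$. For a word $w=x_1\dots x_t$, the target is $G_w=G_{x_t}\cdots G_{x_1}$, and $A_w$ is defined likewise. Every finite group word problem has this form. The standard representation of $S_{n+1}$ has dimension $n$.

**Loss.** Fix a label embedding $E\in\mathbb R^{d\times n}$ with orthonormal columns, and a length scale $T\ge2$. Put $\alpha=1/T$ and $\gamma=1-\alpha$. A training word has length $t\ge0$ with probability $\alpha\gamma^t$, and its tokens are i.i.d. The population loss is
$$
L(\theta)=\mathbb E_w\|A_wH-EG_w\|_F^2 .
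$$
Only the final state is labeled. Summing the loss over all prefixes instead multiplies $L$ by $T$.

A small loss controls every length. The words of length zero and one show that $\|H-E\|_F$ and $\|A_xH-EG_x\|_F$ are at most $\sqrt{2TL/p_{\min}}$. Telescoping then gives
$$
\|A_wH-EG_w\|_F\le(2|w|+1)\sqrt{2TL/p_{\min}}\qquad\text{for every word }w. \tag{1}
$$
We call $\theta$ *exact* if $L(\theta)=0$.

**Landscapes.** A local minimum is *spurious* if it is not exact. A *spurious valley* is a connected component of a sublevel set $\{L\le c\}$ that contains no exact point; compare [7]. A point is *$\varepsilon$-stationary* if its Riemannian gradient has norm at most $\varepsilon$ and its Hessian is $\succeq-\varepsilon I$.

## 3 Related Work

**State-tracking.** Merrill et al. [2] made group word problems a standard test for linear RNNs. Grazzi et al. [3] solved them with Householder products, and Siems et al. [1] traded $n_h$ against depth. Rochau [4] characterizes the groups that stacks with given block sizes can decide.

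The closest work on training is empirical. Shakerinava et al. [5] observe that diagonal models fail to learn groups they can represent, and Howe [6] compares trained Householder heads with and without an additive input. Jia [8] studies saddles of rotation-based state-space models. We know of no earlier theorem that determines how the training landscape depends on $n_h$.

**Nonconvex optimization.** Global guarantees are known for classes of time-invariant linear systems [9] and for linear quadratic control [10]. Our first-order conditions resemble the optimal projection equations of [11]. Extra dimensions also remove local minima in orthogonal synchronization [12]. Our Lemma 3 is a Householder analogue of the rank-deficiency principle for matrix factorization [13, 14]. The log-determinant surrogate for rank comes from [15].

## 4 Training Householder Products

### 4.1 The Loss Landscape

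**Theorem 1.** *Let $d>n\ge2$, $T\ge2$ and $n_h\ge1$.*

*(i) $L$ has no spurious valley on any task of dimension $n$ if and only if $n_h\ge n$.*

*(ii) $L$ has no spurious local minimum on any task of dimension $n$ if and only if*
$$n_h\ge\max(2n-1,\ d-1).$$

The two terms in (ii) come from different traps. When $n_h\le d-2$, the reflections can all be spent on directions away from a missing rotation, and no small change of the keys frees one. When $n_h\le2n-2$, the keys can cancel in pairs and span too few dimensions to reach a direction of negative curvature.

For the converse, we show that linearly dependent keys force the gradient with respect to the whole transition matrix to vanish. Keys spanning $n$ dimensions then force certain Lagrange multipliers to be positive. The matrix arithmetic–harmonic mean inequality turns these two facts into $L=0$.

The traps proving (ii) use one-letter alphabets. The second kind persists when the tokens generate a full symmetric group.

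**Proposition 1.** *Let $n\ge2$, $d=n+1$, and let $n_h$ be even with $n\le n_h\le2n-2$. There is a distribution with full support on the transpositions of $S_{n+1}$ for which the loss of the standard representation has a spurious local minimum.*

For $S_5$ and $d=5$, four reflections represent a solution, six still admit traps, and seven remove them for every token distribution.

### 4.2 Wide Heads Fail from Random Initialization

The *counter modulo $q$* has two equally likely tokens, which rotate the plane by $\pm2\pi/q$. Here $n=2$, so an exact solution exists whenever $n_h\ge2$ and $d\ge3$.

**Theorem 2.** *Fix $q\ge4$, $T\ge2$ and $n_h\ge2$. Start from $H=E$ and independent uniformly random unit keys. With probability tending to one as $d\to\infty$, gradient flow on $L$ converges to a spurious local minimum at which $A_wH=H$ for every word $w$.*

### 4.3 Learning with $2n+2$ Reflections

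By Theorem 1(i), once $n_h\ge n$ every trap can be left without increasing the loss. A weak regularizer can therefore supply the missing descent. We use one group of keys to maintain a large span and another to become nearly dependent.

Let $K_x''\in\mathbb R^{d\times n}$ contain the last $n$ keys of token $x$. Let $A_x'$ be the product of its first $n_h-n$ reflections. With $\widehat L$ the empirical loss on $M$ independent training words, define
$$
F=\widehat L+\mu\sum_x\operatorname{tr}\big[(K_x''^\top K_x'')^{-1}\big]+\lambda\sum_x\log\det\big((1+\delta)I-A_x'\big). \tag{2}
$$
Neither penalty involves the targets or the label embedding.

**Theorem 3.** *Let $d>n$, $n_h\ge2n+2$ and $0<\eta<1$. One can choose positive $\mu,\lambda,\delta,\varepsilon$ and a sample size $M$, with $1/\mu,1/\lambda,1/\delta,1/\varepsilon$ and $M$ bounded by a fixed polynomial in $d,n_h,T,1/p_{\min},1/\eta$, so that the following hold for every task of dimension $n$.*

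*(i) With probability at least $1-\eta$ over the sample, every $\varepsilon$-stationary point of $F$ satisfies $L\le\eta$.*

*(ii) From any $\theta_0$ at which $F$ is finite, perturbed Riemannian gradient descent returns a point with $L\le\eta$, with probability at least $1-2\eta$. The number of steps is polynomial in the same quantities and $|F(\theta_0)|$.*

By (1), the learned head can be made accurate on all words up to any prescribed length, at a cost polynomial in that length. For example, $S_N$ with uniformly random transpositions is learned in time polynomial in $N,d,T$ and the test length, using $2N$ reflections. Six reflections learn the counter of Theorem 2 at every width $d\ge3$.

| Reflections per token | Result for $d>n\ge2$ |
|---|---|
| $n_h<n$ | Some tasks have no exact solution. |
| $n\le n_h<\max(2n-1,d-1)$ | No spurious valleys; some tasks have spurious local minima. |
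| $n_h\ge\max(2n-1,d-1)$ | Every local minimum is exact. |
| $n_h\ge2n+2$, with regularizer (2) | Polynomial-time learning for every $d$. |

## 5 Conclusion and Future Work

For the head and loss studied here, representing a solution takes $n$ reflections, while removing all spurious local minima takes $\max(2n-1,d-1)$. A regularizer makes training provably efficient with a number of reflections independent of the head dimension.

**Limitations.** The labels reveal the group state, and the label embedding is fixed. The results do not cover cross-entropy with an unconstrained readout, trainable $\beta$, additive inputs, several layers, or other length distributions. In particular, they do not conflict with the successful low-rank experiments in [1, 6]. The polynomials in Theorem 3 have high degree, and we report no experiments.

**Future Work.** It is open whether some regularizer gives polynomial-time learning with $n+O(1)$ reflections.

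# Supplementary Material

Appendix A studies the map from keys to their product. Appendix B gives a certificate of optimality. Appendix C proves Theorem 1 and Proposition 1. Appendices D and E prove Theorems 2 and 3.

**Notation.** We write $m=n_h$ and $a\wedge b=ab^\top-ba^\top$. Matrix norms and inner products are Frobenius unless marked otherwise, and $\sigma_{\min}(X)=\min_{\|u\|=1}\|Xu\|$. The notation $O(\cdot)$ hides a factor bounded by a fixed polynomial in $d,m,T,1/p_{\min}$. We write $a\gtrsim b$ for $b=O(a)$. A quantity is *small* if it lies below the reciprocal of a suitable such polynomial.

## A Geometry of Householder Products

Fix one token. Put $K=[k_1,\dots,k_m]$, $A=R(k_m)\cdots R(k_1)$, and
$$
Q_j=R(k_m)\cdots R(k_{j+1}),\qquad \tilde k_j=Q_jk_j,\qquad \tilde K=[\tilde k_1,\dots,\tilde k_m].
$$
Since $Q_{j-1}=R(\tilde k_j)Q_j$, we also have $Q_j=R(\tilde k_{j+1})\cdots R(\tilde k_m)$. Hence each of $K,\tilde K$ is an $O(1)$-Lipschitz function of the other. Expanding the reflections shows that each equals the other times a matrix with entries bounded by $2$. They therefore have the same column space $\mathcal K$, and the same singular values up to $O(1)$ factors.

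Telescoping $Q_j-Q_{j-1}=2\tilde k_jk_j^\top$ and differentiating the product give
$$
I-A=2\tilde KK^\top,\qquad \dot AA^\top=2\sum_j(Q_j\dot k_j)\wedge\tilde k_j. \tag{3}
$$
In particular, the velocity $\dot AA^\top=w\wedge\tilde Kc$ is realized by key velocities of size $O(\|w\|\|c\|)$.

**Lemma 1.** *If $r=\dim\mathcal K<d$ and $m>2r$, then arbitrarily close to $K$ there are keys with the same product that span $r+1$ dimensions.*

*Proof.* Take a unit $z\perp\mathcal K$ and restrict the keys to $\mathcal K\oplus\mathbb Rz$. By (3), the product map is a submersion at $K$ into the orthogonal group of this space. Its fiber is therefore locally a manifold. The tangent space of the fiber contains $(u_jz)_j$ whenever $\tilde Ku=0$.

These $u$ form a space of dimension $m-r>r$, so one of them lies outside the row space of $K$. Follow a curve in the fiber with this velocity. The components of the keys in $\mathcal K$ are $K+O(s)$, and their components along $z$ form the row $su^\top+O(s^2)$. The rank is $r+1$ for all sufficiently small $s\ne0$. ∎

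The rank-drop step in the next proof is standard for reflection factorizations [16].

**Lemma 2.** *Let $X,Y\in\mathbb R^{d\times n}$ with $d>n$ and $X^\top X=Y^\top Y$. The set of key tuples with $R(k_m)\cdots R(k_1)X=Y$ is nonempty if and only if $\operatorname{rank}(Y-X)\le m$. In that case it is connected when keys are taken up to sign.*

*Proof.* Necessity follows from (3). For the rest we use induction on $m$, the case $m=0$ being trivial.

Let $\Delta=Y-X$ have rank $r\le m$. Put $U=\operatorname{range}\Delta$ and $U'=(Y\ker\Delta)^\perp$. Equality of the Gram matrices gives $U\subseteq U'$, and $U'\ne0$ because $d>n$. Consider the matrix
$$
R(k)Y-X=\Delta-2kk^\top Y .
$$
If $k\in U$, write $k=\Delta b$. Then $R(k)Yb=Xb$, and $R(k)$ fixes $Y\ker\Delta$, so this matrix has rank $r-1$. If $k\notin U$, its kernel is $\{a\in\ker\Delta:k^\top Ya=0\}$. Its rank is then $r$ for $k\in U'$, and $r+1$ otherwise.

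By induction, $k$ can be the last key exactly when this rank is at most $m-1$. The possible last keys thus form the projective space of $U$ if $m=r$, of $U'$ if $m=r+1$, and of $\mathbb R^d$ if $m\ge r+2$. Each is nonempty and connected. Projection onto the last key has connected fibers by induction. Its domain is compact, and hence is connected. ∎

**Lemma 3.** *Let $g$ be a function on $\mathrm O(d)$ whose first three derivatives are $O(1)$. Define its skew-symmetric gradient $\Xi$ by $\dot g=\langle\Xi,\dot AA^\top\rangle$. Suppose the keys are $\varepsilon$-stationary for $K\mapsto g(A)$, and $\sigma_{\min}(K)\le\varepsilon\le1$. Then $\|\Xi\|=O(\varepsilon^{1/3})$. This includes the case $\varepsilon=0$.*

*Proof.* Suppose $\xi=\|\Xi\|_{\rm op}>0$ and put $\rho=\varepsilon/\xi$, so that $\varepsilon=O(\rho)$. If $\rho$ is not small, then $\xi=O(\varepsilon)$ and we are done. By (3), the derivative in a tangent direction $v=(v_j)_j$ is
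$$
4\sum_j(Q_jv_j)^\top\Xi\tilde k_j. \tag{4}
$$
Stationarity therefore gives $\|\Xi\tilde k_j\|\le\varepsilon$ for every $j$.

Choose orthonormal $y,z$ with $\Xi z=\xi y$ and $\Xi y=-\xi z$. The components of the $\tilde k_j$ in their plane are $O(\rho)$, and hence so are those of the $k_j$. Project the keys off this plane and renormalize. At the new point,

- the keys are $O(\rho)$-stationary and orthogonal to $y,z$;
- $y^\top\Xi z=\xi+O(\rho)$;
- $\|\tilde Ku\|=O(\rho)$ for some unit $u$.

Move along the geodesic with velocity $v=(u_jz)_j$. By (3), $\dot A=O(\rho)$, so $\dot\Xi=O(\rho)$. Applying (3) to $Q_j$ gives
$$
\dot{\tilde k}_j=c_jz,\qquad c_j=u_j+2\sum_{i>j}u_i\tilde k_i^\top\tilde k_j .
$$
Since $K$ is a Lipschitz function of $\tilde K$, we have $\|c\|\gtrsim1$.

Let $v'=(c_jy/\|c\|)_j$. This vector is parallel along the geodesic, and $Q_jy=y$ throughout. Differentiate (4), using $z^\top\Xi z=0$ and $\Xi\tilde k_j=O(\rho)$. We obtain
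$$
\operatorname{Hess}(v,v)=O(\rho),\qquad \operatorname{Hess}(v,v')=4\xi\|c\|+O(\rho).
$$
Also $\operatorname{Hess}(v',v')=O(1)$. The Hessian is $\succeq-O(\rho)I$, so its $2\times2$ minor on $v,v'$ gives $\xi^2=O(\rho)=O(\varepsilon/\xi)$. ∎

## B A Certificate of Optimality

### B.1 Derivatives of the Loss

The operator $\Phi(X)=\sum_xp_xA_xXG_x^\top$ is non-expansive in both the Frobenius and the operator norm. Define
$$
\mathcal R=\alpha(I-\gamma\Phi)^{-1},\qquad Z=\mathcal RH,\qquad V=\mathcal R^*E,\qquad D_x=A_xZG_x^\top .
$$
Thus $Z=\mathbb E_w[A_wHG_w^\top]$, and
$$
Z=\alpha H+\gamma\sum_xp_xD_x,\qquad V=\alpha E+\gamma\sum_xp_xA_x^\top VG_x . \tag{5}
$$
Since the transitions are orthogonal,
$$
L=\|H\|^2-2\langle E,Z\rangle+n=n-\|V\|^2+\|H-V\|^2. \tag{6}
$$

Vary one transition along $e^{s\Omega}A_x$, with $\Omega$ skew-symmetric. Differentiating (5) gives $\dot Z=\gamma p_xY$, where $Y=(I-\gamma\Phi)^{-1}(\Omega D_x)$. Pairing the first two derivatives of $Z$ with $E$ gives the gradient $\Xi_x$ with respect to $A_x$ and the second derivative:
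$$
\Xi_x=\frac{\gamma p_x}{\alpha}\big(D_xV^\top-VD_x^\top\big),\qquad
\frac12L''=\frac{\gamma p_x}{\alpha}\big\langle\Omega V,\ \Omega D_x+2\gamma p_xA_xYG_x^\top\big\rangle. \tag{7}
$$

We use two exact invariances.

- **(a)** Replacing $E$ by $e^{s\Theta}E$, with $\Theta$ skew-symmetric, changes $L$ in the same way as applying $e^{-s\Theta}$ to $H$ and to all keys.
- **(b)** If $Q$ is orthogonal and $QZ=Z$, replacing $A_x$ by $A_xQ$ leaves $L$ unchanged. Indeed, the same $Z$ still solves the first equation in (5), whose solution is unique.

### B.2 The Certificate

**Proposition 2.** *Let $d>n$ and $0\le\varepsilon_1\le\varepsilon_2$. Suppose that*

- *$\theta$ is $\varepsilon_2$-stationary for $L$;*
- *$\|H-V\|\le\varepsilon_1$ and $\|\Xi_x\|\le\varepsilon_1$ for every $x$;*
- *the key matrix of every token has $n$-th largest singular value at least $\sigma>0$.*

*If $\varepsilon_2$ is small, then $L=O(\varepsilon_1)$. Here the hidden polynomials may also depend on $1/\sigma$.*

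*Proof.* Write $\approx$ for equality up to $O(\varepsilon_1)$. We have $\|V\|_{\rm op}\le1$ and $\|Z\|_{\rm op}\le\|H\|_{\rm op}\le2$. Let $C$ be the symmetric part of $E^\top Z$.

**Step 1: $Z$ is well conditioned.** Take unit vectors $z\perp\operatorname{range}E$ and $u\in\mathbb R^n$. Using (a), rotate $E$ with $\Theta=z\wedge Eu$. Then $\dot E=zu^\top$ and $\ddot E=-Euu^\top$. At the same time, move $H$ linearly with velocity $\Delta=\mathcal R^*(zu^\top)$. By (6),
$$
\tfrac12L''=\|\Delta\|^2+u^\top Cu-2\langle zu^\top,\mathcal R\Delta\rangle=u^\top Cu-\|\Delta\|^2 .
$$
This is at least $-O(\varepsilon_2)$, and $\|\Delta\|\ge\alpha/2$. Hence $C\succeq\frac{\alpha^2}{8}I$, and $\sigma_{\min}(D_x)=\sigma_{\min}(Z)\ge\alpha^2/8$.

**Step 2: first-order relations.** By (a) and the bounds on the gradients, $ZE^\top\approx EZ^\top$. Thus $Z\approx EC$. By (7), each $D_xV^\top$ is symmetric up to $O(\varepsilon_1)$. By (5), so is $ZV^\top$.

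Suppose $X$ has full column rank, pseudoinverse $X^+=O(1)$, and $XV^\top\approx VX^\top$. Then $V\approx XN$, where $N$ is the symmetric part of $X^+V$. We therefore obtain symmetric matrices $N_x,N$ of size $O(1)$ with
$$
V\approx D_xN_x\approx ZN .
$$
Substitute these into the second equation in (5) and cancel $Z$:
$$
N\approx\alpha C^{-1}+\gamma\sum_xp_xG_x^\top N_xG_x . \tag{8}
$$

**Step 3: the $N_x$ are positive definite.** Suppose $N_xu=-\nu u$ with $\nu>0$ and $\|u\|=1$. The space
$$
W=\{w:D_x^\top w\in\mathbb Ru\}
$$
has dimension $d-n+1\ge2$. On it, $D_x^\top w=\langle b,w\rangle u$ for some $b\in W$ with $\|b\|\ge\sigma_{\min}(D_x)$.

By dimension, $W$ meets the span of the top $n$ left singular vectors of $\tilde K_x$. So $W$ contains a unit vector $k=\tilde K_xc$ with $\|c\|=O(1)$. Choose a unit $w\in W$ with $w\perp k$ and $b\in\operatorname{span}(k,w)$, and put $\Omega=w\wedge k$. Then
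$$
\Omega D_x=(\Omega b)u^\top,\qquad\|\Omega D_x\|=\|b\|\gtrsim1,\qquad\Omega V\approx-\nu\,\Omega D_x .
$$
By (3), this direction is realized by key velocities of size $O(1)$. The acceleration of the resulting curve changes the second derivative in (7) only by $O(\|\Xi_x\|)$. Hence
$$
\tfrac12L''\approx-\nu\frac{\gamma p_x}{\alpha}\Big(\|\Omega D_x+\gamma p_xA_xYG_x^\top\|^2-\gamma^2p_x^2\|Y\|^2\Big).
$$
The matrix in the first norm equals $Y-\gamma\sum_{y\ne x}p_yA_yYG_y^\top$. Its norm is at least $(\alpha+\gamma p_x)\|Y\|$. The bracket is therefore at least $\alpha^2\|Y\|^2\ge\alpha^2\|b\|^2/4$, and stationarity gives $\nu=O(\varepsilon_2)$.

Now (8) and $C\preceq2I$ give $N\succeq\frac\alpha4I$. Thus $\sigma_{\min}(V)\gtrsim1$, and so $\sigma_{\min}(N_x)\gtrsim1$. A negative eigenvalue of $N_x$ would have size $O(\varepsilon_2)$, which is now impossible. All eigenvalues of $N_x$ are therefore $\gtrsim1$.

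**Step 4: comparison of means.** Substitute $Z\approx VN^{-1}$, $D_x\approx VN_x^{-1}$ and $H\approx V$ into the first equation in (5), and cancel $V$:
$$
N^{-1}\approx\alpha I+\gamma\sum_xp_xN_x^{-1}.
$$
The weights $\alpha$ and $\gamma p_x$ sum to one. A weighted harmonic mean of positive definite matrices is $\preceq$ their arithmetic mean, so
$$
\operatorname{tr}N\le\alpha n+\gamma\sum_xp_x\operatorname{tr}N_x+O(\varepsilon_1).
$$
Comparison with the trace of (8) gives $\operatorname{tr}C^{-1}\le n+O(\varepsilon_1)$. Since $\operatorname{tr}C+\operatorname{tr}C^{-1}\ge2n$, we get $\operatorname{tr}C\ge n-O(\varepsilon_1)$.

Finally, $\|H\|^2\approx\langle V,H\rangle=\langle E,Z\rangle=\operatorname{tr}C$. By (6), $L\approx n-\operatorname{tr}C\le O(\varepsilon_1)$. ∎

## C The Two Thresholds

### C.1 Valleys

Exactness requires $A_xE=EG_x$, and hence $m\ge\operatorname{rank}(I-G_x)$. If $m<n$, a task with $G_x=-I$ therefore has no exact point.

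Let $m\ge n$. Identify each key with its negative; this finite covering changes neither the loss nor the claim. Consider the map $\theta\mapsto(Z,(D_x)_x)$ into
$$
\mathcal X=\{(Z,(D_x)_x):D_x^\top D_x=G_xZ^\top ZG_x^\top\text{ for all }x\}.
$$
By (5) and (6), the image of $\theta$ determines $H$ and $L$, so the map is proper. Lemma 2, applied to $Z$ and $D_xG_x$, shows that it is surjective with connected fibers.

Sublevel sets of $L$ are compact and semialgebraic, so they have finitely many components. Let $\theta$ minimize $L$ on one component. The fiber through $\theta$ is connected and has constant loss. It therefore lies in this component and consists of local minima.

The image of $\theta$ is then a local minimum on $\mathcal X$. Otherwise, take points of smaller loss converging to it and lift them. By properness, a subsequence of the lifts converges to a point of the fiber, which is a contradiction.

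It follows that $((A_x)_x,H)$ is a local minimum over arbitrary orthogonal transitions. In particular, $H=V$ and every $\Xi_x=0$. Append the keys $e_1,e_1,\dots,e_n,e_n$ to each token. This preserves the transitions and gives a local minimum of the enlarged model whose keys span at least $n$ dimensions. Proposition 2 with $\varepsilon_1=\varepsilon_2=0$ gives $L=0$. This proves Theorem 1(i). ∎

### C.2 No Spurious Minima Above the Threshold

Let $m\ge\max(2n-1,d-1)$ and let $\theta$ be a local minimum. Every sufficiently close point with the same loss is also a local minimum. By repeated use of Lemma 1, we may therefore assume that the keys of every token span at least $n$ dimensions.

Suppose some $\Xi_x\ne0$. By (4), the keys of $x$ lie in $\ker\Xi_x$, which has dimension at most $d-2$. Since $m\ge d-1$, they are linearly dependent. Lemma 3 with $\varepsilon=0$ then gives $\Xi_x=0$, a contradiction.

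Thus all $\Xi_x$ vanish, and $H=V$ by (6). Proposition 2 gives $L=0$. ∎

### C.3 Spurious Minima Below the Threshold

Take $E=[e_1,\dots,e_n]$ and a single token with target $G$. By (6), it suffices to find keys that locally maximize $J=\|V\|^2$ with $J<n$, and to set $H=V$.

Let $g$ be a complex unit eigenvector of $G$ with eigenvalue $\omega$. Let $P_\zeta$ be the spectral projections of $A$. Then
$$
\|Vg\|^2=\sum_\zeta\|P_\zeta Eg\|^2\,f(\operatorname{Re}\bar\zeta\omega),\qquad f(t)=\frac{\alpha^2}{1+\gamma^2-2\gamma t}. \tag{9}
$$
The function $J$ is the sum of these terms over an orthonormal eigenbasis. On $[-1,1]$, $f$ is strictly increasing, with $f(1)=1$ and $f'(1)>f'(-1)$.

**Case 1: $m\le d-2$.** Take the keys $e_3,\dots,e_{m+2}$, with product $A^\circ$. Let $G$ rotate the first two coordinates by $2\pi/5$ and agree with $A^\circ$ on coordinates $3,\dots,n$.

A nearby product has $m$ eigenvalues close to $-1$. Its other eigenvalues equal $1$, because $\operatorname{rank}(I-A)\le m$. For $\omega=e^{\pm2\pi i/5}$, the term (9) is therefore at most $f(\cos\frac{2\pi}5)<1$. The other terms are at most $1$. The matrix $A^\circ$ attains all these bounds, so it gives a spurious local minimum.

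**Case 2: $m\le2n-2$.** Put $r=\lceil m/2\rceil\le n-1$. Take the keys $e_1,e_1,\dots,e_r,e_r$, omitting one copy of $e_1$ if $m$ is odd. Their product $A^\circ$ is $I$ or $R(e_1)$. Let $G$ be diagonal, agreeing with $A^\circ$ on the first $n-1$ coordinates, with $G_{nn}=-1$. Then $J(A^\circ)=n-1+f(-1)<n$.

Write a nearby product as $A=e^\Omega A^\circ$. Let $P$ project onto $\operatorname{span}(e_{r+1},\dots,e_d)$, and let $\mathcal T=\{\Omega:P\Omega P=0\}$. We first show that, as the keys approach the chosen ones,
$$
\operatorname{dist}(\Omega,\mathcal T)\le o(1)\,\|\Omega\|. \tag{10}
$$

Let $P'$ project onto the orthogonal complement of the $r$ perturbed first copies, so that $P'\to P$. Only the second copies contribute to $(I-A)P'=2\tilde K(P'K)^\top$, and their $\tilde k_j$ are nearly orthonormal.

For even $m$, this gives $\|P'K\|=O(\|I-A\|)=O(\|\Omega\|)$. Since $\|P'\tilde K\|=O(\|P'K\|)$, equation (3) gives $\|P'(I-A)P'\|=O(\|\Omega\|^2)$. Replacing $P'$ by $P$ and $A-I$ by $\Omega$ proves (10).

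For odd $m$, write $A=A_1R(k_1)$, where $A_1$ is the product of the pairs. The keys of $A_1$ are nearly orthogonal to $k_1$. Write $A_1=e^{\Omega_1}$. The even case, applied to $A_1$, shows that $\Omega_1$ lies within $o(1)\|\Omega_1\|$ of $\mathcal T_1=\operatorname{span}\{e_i\wedge e_j:2\le i\le r\}$. The matrix $R(k_1)R(e_1)$ is $e^{\Omega_0}$ with $\Omega_0\in e_1\wedge\mathbb R^d$, and $\Omega=\Omega_0+\Omega_1+O(\|\Omega_0\|\|\Omega_1\|)$. These two terms can cancel in the planes $(1,i)$, so we conjugate instead. The matrix $A$ has a simple eigenvalue $-1$, with eigenvector at distance $O(\|\Omega\|)$ from $e_1$. Conjugate all keys by a rotation $I+O(\|\Omega\|)$ taking this eigenvector to $e_1$. This changes $P\Omega P$ by $O(\|\Omega\|^2)$ and keeps $\|A-A^\circ\|=O(\|\Omega\|)$.

Now $Ae_1=-e_1$, so (3) gives $e_1=\tilde KK^\top e_1$. Thus $e_1$ is a bounded combination of the keys in which the coefficient of $k_1$ is close to $1$. Let $P'$ project onto the orthogonal complement of $e_1$ and the perturbed first copies of $e_2,\dots,e_r$. Only $k_1$ and the second copies contribute to $(I-A)P'$, and their $\tilde k_j$ are nearly orthonormal. Since $(I-A^\circ)P'=0$, we get $\|P'K\|=O(\|\Omega\|)$. Hence $\|P'(A-A^\circ)P'\|=O(\|\Omega\|^2)$, and (10) follows as before.

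Next we compute the Hessian of $J$ at $A^\circ$. Conjugation by diagonal sign matrices preserves $J$. So the gradient vanishes, and the Hessian is diagonal in the coordinates $\Omega_{ij}$, $i<j$. Rotate by an angle $s$ in a plane $(i,j)$ with $i\le r$, and apply (9) to the columns of $V$.

- If $A^\circ_{ii}=1$, column $i$ loses $\frac12f'(1)s^2$ to second order. Column $j$ gains only if $j=n$, and then gains $\frac12f'(-1)s^2$. The net change is negative.
- If $i=1$ and $m$ is odd, column $1$ loses $(1-f(-1))\sin^2(s/2)$. No column gains unless $j=n$.

For odd $m$, rotations in the plane $(1,n)$ commute with $G$, so conjugating the keys by them preserves $J$. Such a rotation changes $\Omega_{1n}$ at a nonzero rate. By the implicit function theorem we may assume $\Omega_{1n}=0$.

The Hessian is negative definite on the remaining directions of $\mathcal T$. By (10) and Taylor's theorem, $J(A)\le J(A^\circ)$ for all nearby keys. The two cases cover every $m<\max(2n-1,d-1)$, which completes Theorem 1(ii). ∎

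### C.4 Proof of Proposition 1

Give the transposition $(1\,2)$ probability $1-h$, and spread $h$ uniformly over the other transpositions $y$. Choose coordinates in which $G_{(12)}=R(e_n)$. As a function of transitions in $\mathrm{SO}(n+1)$,
$$
J=J_0(A_{(12)})+hJ_1\big(A_{(12)},(A_y)_y,h\big),
$$
where $J_1$ is smooth and $J_0$ is the function of Case 2 for even $m$. The Hessian of $J_0$ at $I$ is nonsingular: by (9), it is positive in the plane $(n,n+1)$ and negative in all other coordinate planes.

At $h=0$ and $A_{(12)}=I$, put $c=\alpha/(1+\gamma)$. With $H=V$,
$$
V=E\operatorname{diag}(1,\dots,1,c),\qquad Z=E\operatorname{diag}(1,\dots,1,c^2).
$$
Differentiating (5) in $h$ shows that $J_1$ is then a constant plus a positive multiple of $\sum_y\langle A_y,VG_yZ^\top\rangle$. Each $VG_yZ^\top$ has rank $n$. Each summand therefore has a unique nondegenerate maximizer on $\mathrm{SO}(n+1)$: the polar factor of its $n\times n$ block, completed by a sign.

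Apply the implicit function theorem to $\nabla_{A_{(12)}}J=0$ and $\nabla_{A_y}J_1=0$. At $h=0$ the Jacobian is block triangular and nonsingular. So $J$ has a unique nearby critical point for all sufficiently small $h>0$.

Let $\pi$ commute with $(1\,2)$. Conjugation by $G_\pi\oplus(\pm1)$, together with relabeling of the tokens, preserves $J$ and the base point. By uniqueness, the critical $A_{(12)}$ commutes with all these matrices. Under them, $\mathbb R^{n+1}$ splits into pairwise inequivalent, absolutely irreducible pieces:

- the sign representation of $(1\,2)$;
- the trivial representation;
- the standard representation of $S_{n-1}$, if $n\ge3$;
- the last coordinate.

Thus $A_{(12)}$ acts as $\pm1$ on each piece. Being close to $I$, it equals $I$.

Restrict the Hessian of $J$ to $\mathcal T$ for the token $(1\,2)$, and to all directions for the other tokens. Its diagonal blocks are negative definite, of orders $1$ and $h$, and its off-diagonal block has order $h$. It is therefore negative definite for sufficiently small $h$.

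Use the doubled keys of Case 2 for $(1\,2)$. Since $m\ge n$ is even, every $A_y\in\mathrm{SO}(n+1)$ is a product of $m$ reflections. By (10), these keys locally maximize $J$. The loss is positive because $A_{(12)}E\ne EG_{(12)}$. ∎

## D Proof of Theorem 2

By symmetry, gradient flow stays in the span of $E$ and the initial keys. For large $d$ this span has dimension $d_0=2+2m$ almost surely, and the flow on it is the gradient flow of the model with $d=d_0$.

As $d\to\infty$, the Gram matrix of the spanning vectors tends to the identity in probability. In Gram–Schmidt coordinates, the initial point therefore tends to a fixed point $\theta_\infty$ whose $2m$ keys are orthonormal and orthogonal to $E$. It suffices to prove the conclusion for all initial points in a neighborhood of $\theta_\infty$.

Put $\varphi=2\pi/q$ and $v=\alpha/(1-\gamma\cos\varphi)$. When all keys are orthogonal to $E$, we have $V=vE$. If also $\operatorname{range}H\subseteq\operatorname{range}E$, then each $\Xi_x$ is supported on $\operatorname{range}E$, and the key gradients (4) vanish. Hence
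$$
\mathcal S=\{\theta:\text{all keys are orthogonal to }E,\ H=vE\}
$$
is a manifold of critical points with loss $2-2v^2>0$. On $\mathcal S$ we have $A_wH=H$ for every $w$. The flow from $\theta_\infty$ moves only $H$ and converges to a point $\theta^\circ\in\mathcal S$.

We show that the Hessian at $\theta^\circ$ is positive definite in the directions normal to $\mathcal S$. These directions change $H$ and tilt the keys toward $\operatorname{range}E$. By (6), it suffices to show that the Hessian of $J=\|V\|^2$ in the tilts is negative definite. Reflection in any one of the original keys shows that $J$ is even in the tilt of that key. So there are no cross terms between different keys.

Tilt one key to $k=\cos(s)\,k^\circ+\sin(s)\,Eu$, with $\|u\|=1$. The keys remain orthonormal. Both transitions fix $E-kk^\top E$, while one negates $k$ and the other fixes it. On matrices $ka^\top$, the operator $\Phi^*$ therefore acts on the right as $\sin\varphi$ times a quarter turn. Consequently
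$$
J=2v^2-\sin^2(s)\Big(v^2-\frac{\alpha^2}{1+\gamma^2\sin^2\varphi}\Big).
$$
For $q\ge4$ we have $v\ge\alpha$ and $\sin\varphi\ne0$, so the bracket is positive.

Thus, near $\theta^\circ$, the set $\mathcal S$ is a manifold of minima with nondegenerate normal Hessian. Every trajectory starting sufficiently close to $\theta^\circ$ converges to a point of $\mathcal S$. By continuous dependence on initial conditions, so does every trajectory starting sufficiently close to $\theta_\infty$. ∎

## E Proof of Theorem 3

For a small $\tau>0$, set
$$
\mu=\tau^{1/6},\qquad\delta=\tau^5,\qquad\lambda=\tau^{11},\qquad\varepsilon=\tau^{15}.
$$
We show that, with probability at least $1-\eta$, every $\varepsilon$-stationary point $\theta$ of $F$ has $L=O(\tau^{1/3})$. An inverse-polynomial choice of $\tau$ then gives (i).

**Step 1: passing to the population loss.** We have $\nabla_H\widehat L=2(H-\widehat V)$, where $\widehat V$ is the sample average of $A_w^\top EG_w$. Hence $\|H\|\le\sqrt n+1$ at $\theta$. On this region, the first three derivatives of the loss of a word $w$ are $O((|w|+1)^3)$.

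With probability at least $1-\eta/2$, all sampled words have length at most $\ell=\lceil T\log(2M/\eta)\rceil$. Conditioning on this event changes the expected gradient and Hessian by $O(\ell^3/M)$. Apply Hoeffding's inequality on a $1/M$-net of the region. With further failure probability at most $\eta/2$, the gradients and Hessians of $\widehat L$ and $L$ differ uniformly by
$$
O\big(\log^4(2M/\eta)/\sqrt M\big).
$$
A polynomial $M$ makes this at most $\varepsilon$. Then $\theta$ is $2\varepsilon$-stationary for the objective $F_\infty$ obtained from (2) by replacing $\widehat L$ with $L$.

**Step 2: the first keys are nearly dependent.** Fix a token. Let $K'$ contain its first $m-n\ge n+2$ keys, with span $\mathcal K$ and product $A'$. We claim that $\sigma_{\min}(K')<\tau$.

Suppose not. Then $\dim\mathcal K\ge n+2$, so $\mathcal K$ contains a plane $\Pi$ orthogonal to $\operatorname{range}Z$. Let $\Omega$ generate unit-speed rotation in $\Pi$. By invariance (b), $L$ is constant along $A'e^{s\Omega}$.

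By (3), the differential of the product map, restricted to $\mathcal K$, has a right inverse of norm $O(1/\tau)$. There is thus a curve of keys with velocity $O(1/\tau)$ and acceleration $O(1/\tau^3)$ whose product agrees with $A'e^{s\Omega}$ to second order. Stationarity gives
$$
\lambda\chi''(0)\ge-O(\varepsilon/\tau^3),\qquad\text{where }\chi(s)=\log\det\big((1+\delta)I-A'e^{s\Omega}\big).
$$
So $\chi''(0)\ge-O(\tau)$.

Let $X=((1+\delta)I-A')^{-1}A'$. The symmetric part of $X+\frac12I$ has eigenvalues
$$
\frac{(1+\delta)^2-1}{2\,|1+\delta-\zeta|^2},
$$
where $\zeta$ runs over the eigenvalues of $A'$. On $\mathcal K$, equation (3) gives $|1-\zeta|\gtrsim\tau^2$. These numbers are therefore $O(\delta/\tau^4)=O(\tau)$ there.

The compression of $X$ to $\Pi$ thus has the form $-\frac12I+B+y\Omega$, with $y$ real and $B$ a symmetric $2\times2$ matrix of size $O(\tau)$. A direct calculation gives
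$$
\chi''(0)=-\operatorname{tr}(X\Omega^2)-\operatorname{tr}\big((X\Omega)^2\big)=-\tfrac12+2\det B-2y^2\le-\tfrac14 .
$$
This contradiction proves the claim.

**Step 3: the transition gradients are small.** The first penalty in (2) does not involve $K'$. The second has gradient and Hessian of size $O(\lambda/\delta^2)=O(\tau)$. So $K'$ is $O(\tau)$-stationary for $L$.

Apply Lemma 3 to $L$ as a function of $A'$. Its gradient is an orthogonal conjugate of $\Xi_x$. Hence $\|\Xi_x\|=O(\tau^{1/3})$ for every token.

**Step 4: the last keys are well conditioned.** Write $\Gamma=K''^\top K''$, with eigenvalues $g_i$, and put $\psi=\operatorname{tr}\Gamma^{-1}-n$. Since $\sum_ig_i=n$,
$$
\psi=\sum_i\frac{(1-g_i)^2}{g_i}.
$$
By Step 3 and (4), $\|\nabla\psi\|=O(\tau^{1/3}/\mu)=O(\tau^{1/6})$.

The direction $\dot K''=\frac12K''(\Gamma^{-1}-I)$ is tangent to the spheres and has squared norm $\psi/4$. Along it,
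$$
\dot\psi=-\sum_i\big(g_i^{-2}-g_i^{-1}\big)\le-\psi .
$$
Therefore $\|\nabla\psi\|\ge2\sqrt\psi$. For small $\tau$ we get $\psi\le\frac12$, and so every $g_i\ge\frac12$.

**Step 5: applying the certificate.** By Step 4, the Hessian of $\psi$ is $O(1)$ at $\theta$. Hence $\theta$ is $O(\tau^{1/6})$-stationary for $L$. We also have $\|H-V\|\le\varepsilon$, and every key matrix has $n$-th singular value at least $1/\sqrt2$. Proposition 2, with $\varepsilon_1=O(\tau^{1/3})$ and $\varepsilon_2=O(\tau^{1/6})$, gives $L=O(\tau^{1/3})$. This proves (i).

**Step 6: the algorithm.** We use perturbed Riemannian gradient descent [17, Algorithm 1], with renormalization of the keys as the retraction. Each round is either a gradient step, or a random perturbation followed by gradient steps in the tangent space.

Suppose the objective, pulled back to the tangent space at an iterate, has Lipschitz gradient and Hessian on a ball around the origin. Lemmas 3.8 and 3.9 of [17] give the following. If the iterate is not $\varepsilon$-stationary, one round lowers the objective by an inverse-polynomial amount, except with any prescribed small probability. The round uses polynomially many gradient evaluations. The polynomials depend on $1/\varepsilon$, the Lipschitz constants, the inverse radius of the ball, and the logarithms of the dimension and of the inverse failure probability.

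As in [17, Remark 3.7], we stop when a round fails to achieve this decrease and return the point at which it began. All accepted iterates then lie in $\{F\le F(\theta_0)\}$.

Each log-determinant in (2) is at least $d\log\delta$, and $\widehat L\ge(\|H\|-\sqrt n)^2$. So $F$ has a polynomial lower bound, and $\|H\|$ and $\operatorname{tr}\Gamma^{-1}$ are polynomially bounded on this sublevel set. The required Lipschitz bounds therefore hold with polynomial constants on balls of inverse-polynomial radius.

The algorithm stops after polynomially many rounds. By a union bound, it returns an $\varepsilon$-stationary point except with probability $\eta$. Together with (i), this proves (ii). ∎
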